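# Necessary and sufficient conditions for well-posedness of concave vector equilibrium problems with bounded solution sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We sharpen the well-posedness theorem of Bianchi, Kassay and Pini for vector equilibrium problems with a nonempty bounded solution set and a bifunction that is cone-concave and upper continuous in its first variable. For a pointed cone, their nonvanishing assumption is superfluous, and their two remaining assumptions can be replaced by weaker ones that are together necessary and sufficient. In particular, boundedness along maximizing sequences becomes a one-sided sublinear growth condition at finitely many points. If the bifunction is also cone-convex in its second variable, no growth condition is needed when the weak solution set is bounded. In this concave–convex case, well-posedness under perturbations holds exactly when the solutions are dense in the weak solutions. These results hold in finite dimension and, under a condition of type $(S)_+$, in reflexive Banach spaces. Examples show that the growth condition cannot be omitted in general.

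**Keywords** Well-posedness · Vector equilibrium problems · Maximizing sequences · Weak solutions · Perturbations

**Mathematics Subject Classification** 49K40 · 90C31

## 1 Introduction

Let $D$ be a nonempty closed convex subset of a real reflexive Banach space $X$. Let $Y$ be a real topological vector space with a countable local base, ordered by a closed convex cone $K\ne Y$ with nonempty interior. We write $y\le y'$ when $y'-y\in K$, and put $K_0=K\setminus\{0\}$. For a bifunction $f:D\times D\to Y$ that vanishes on the diagonal, we look for $\bar x\in D$ with

$$f(\bar x,z)\notin -K_0,\qquad \forall z\in D. \tag{VEP}$$

The solution set $S$ is assumed to be nonempty throughout. Replacing $K_0$ by $\operatorname{int}K$ gives the set $S_w\supseteq S$ of weak solutions.

A point $x$ belongs to $S$ exactly when $0\in\phi(x)$, where

$$\phi(x)=\min\nolimits_K f(x,D)=\{u\in f(x,D):\ (f(x,D)-u)\cap(-K_0)=\emptyset\}$$

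is the gap map (see Ansari et al. 2002). Bianchi et al. (2009) used $\phi$ to define M-well-posedness and the stronger B-well-posedness, both recalled in Sect. 2. Their main result, Theorem 1, extends a theorem of Miglierina and Molho (2003) on convex vector optimization. It states that, for $X=\mathbb R^d$, (VEP) is M-well-posed under five assumptions:

- (H1) $S$ is nonempty and bounded;
- (H2) $\phi$ has closed values and is upper Hausdorff continuous;
- (H3) $f$ does not vanish on $S\times(D\setminus S)$;
- (H4) each $f(\cdot,z)$ is $K$-concave and $K$-upper continuous;
- (H5) each $f(\cdot,z)$ is bounded along every maximizing sequence.

Conditions (H1) and (H4) are the familiar ones from convex optimization. Our aim is to determine how much of the other three is needed. This matters most for (H5), which concerns the very sequences whose behaviour one wants to establish.

We obtain the following answers. They assume (H1), (H4) and a compactness condition $(S)_+$ that is automatic in finite dimension.

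1. If $K$ is pointed, (H3) can be deleted. Moreover, (H2) and (H5) can be weakened to a pair of conditions that characterizes M-well-posedness. The substitute for (H5) is one-sided, allows sublinear growth, and involves finitely many points $z$, at most $2d$ in $\mathbb R^d$. There is a parallel characterization of B-well-posedness (Theorem 1).
2. If each $f(x,\cdot)$ is $K$-convex and $S_w$ is bounded, both (H3) and (H5) can be deleted (Theorem 3). Neither of these two extra assumptions suffices alone.
3. If each $f(x,\cdot)$ is $K$-convex, then M- and B-well-posedness under perturbations are both equivalent to $S_w=\operatorname{cl}S$ (Theorem 4). None of (H2), (H3), (H5) is assumed.

The first result contains the theorem of Bianchi et al. (2009). The other two also have versions in which monotonicity replaces concavity.

For vector optimization, well-posedness under convexity or quasiconvexity has been studied by Deng (2003), Miglierina et al. (2005) and Crespi et al. (2009). For vector quasiequilibria, sufficient conditions for other notions of well-posedness appear in Anh et al. (2009) and Zhang et al. (2015). To our knowledge, the closest result for the notions based on $\phi$ remains the theorem quoted above. In Sect. 4 we adapt a connectedness argument used for the solution sets of vector variational inequalities by Yen and Yao (2011), Fan et al. (2015) and Hieu (2018).

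Section 2 collects the definitions and reduces well-posedness to the boundedness of maximizing sequences. Section 3 treats bifunctions with no convexity in the second variable, and Sect. 4 those that have it. Section 5 contains the counterexamples.

## 2 Maximizing sequences and well-posed problems

Fix $e\in\operatorname{int}K$. The order interval $[-e,e]$ is a neighborhood of $0$, and

$$\Xi=\{\xi\in Y^*:\ \xi\ge0\text{ on }K,\ \xi(e)=1\}$$

is nonempty, convex and weak$^*$ compact. We use the standard scalarizing function (see Gerth and Weidner 1990)

$$\sigma(y)=\min\{t\in\mathbb R: y\le te\}=\max_{\xi\in\Xi}\xi(y).$$

It is continuous, sublinear and nondecreasing, and $\sigma(y+te)=\sigma(y)+t$. Moreover, $-K=\{\sigma\le0\}$ and $-\operatorname{int}K=\{\sigma<0\}$. We also put

$$\tau(y)=\max\{0,\sigma(-y)\}=\min\{t\ge0: y\ge -te\}.$$

A map $c:D\to Y$ is *$K$-concave* if $c(\lambda x+(1-\lambda)x')\ge\lambda c(x)+(1-\lambda)c(x')$ for all $x,x'\in D$ and $\lambda\in[0,1]$. It is *$K$-convex* if $-c$ is $K$-concave, and *$K$-quasiconcave* if all the sets $\{x:c(x)\ge y\}$ are convex.

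The map $c$ is *$K$-upper continuous* if, for each $x\in D$ and $\eta>0$, one has $c(x')\le c(x)+\eta e$ for all $x'$ near $x$. In this case the sets $\{x:c(x)\ge y\}$ are closed, and $\sigma\circ c$ and $\xi\circ c$, $\xi\in\Xi$, are upper semicontinuous. Finally, $\phi$ is *upper Hausdorff continuous* if, for each $x$ and each neighborhood $V$ of $0$ in $Y$, one has $\phi(x')\subseteq\phi(x)+V$ for all $x'$ near $x$.

**Definition 1** A sequence $\{x_n\}\subset D$ is *M-maximizing* if, for large $n$, there are $u_n\in\phi(x_n)$ with $u_n\to0$. It is *B-maximizing* if there are such $u_n$ with $\tau(u_n)\to0$.

**Definition 2** (VEP) is *M-well-posed* (respectively, *B-well-posed*) if $\operatorname{dist}(x_n,S)\to0$ for every M-maximizing (respectively, B-maximizing) sequence.

Every M-maximizing sequence is B-maximizing, and both properties pass to subsequences.

**Remark 1** These are the notions of Bianchi et al. (2009). Since $Y$ has a countable local base, their maximizing sequences are our M-maximizing ones. Following Bednarczuk (1994), they define B-well-posedness as upper Hausdorff continuity at $0$ of the map

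$$K\ni\varepsilon\mapsto S(\varepsilon)=\{x\in D:\phi(x)\cap(K-\varepsilon)\neq\emptyset\}.$$

This agrees with Definition 2, because $u\in\phi(x)$ gives $x\in S(\tau(u)e)$, while $u\in K-\varepsilon$ with $\varepsilon\in K$ gives $\tau(u)\le\sigma(\varepsilon)$.

Finite dimensionality will be replaced by a version, for bounded nets, of the $(S)_+$ condition of operator theory. For related conditions see Chadli et al. (2003) and Chiang and Yao (2004).

**Definition 3** The bifunction $f$ satisfies $(S)_+$ if every bounded net $\{x_i\}\subset D$ with $x_i\rightharpoonup x$ and $\liminf_i\sigma(f(x_i,x))\ge0$ converges to $x$ in norm.

**Remark 2** In finite dimension every $f$ satisfies $(S)_+$. For an infinite dimensional example, let $X$ be a Hilbert space, $K=\mathbb R^m_+$ and $f_j(x,z)=\langle A_jx-b_j,z-x\rangle$. Suppose that each bounded linear operator $A_j$ is a compact perturbation of a strongly monotone one. Along a bounded net $x_i\rightharpoonup x$ we then have $f_j(x_i,x)\le-c\|x_i-x\|^2+o(1)$ for some $c>0$, so $(S)_+$ holds.

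The second part of the next proposition is the usual linear scalarization.

**Proposition 1**

- (i) *If $u\in\phi(x)$, then $\sigma(f(x,z))\ge-\tau(u)$ for all $z\in D$.*
- (ii) *If $c:D\to Y$ is $K$-convex and $\sigma\circ c\ge0$, then $\xi\circ c\ge0$ for some $\xi\in\Xi$.*

*Proof* (i) Otherwise $\sigma(f(x,z)-u)\le\sigma(f(x,z))+\tau(u)<0$ for some $z$. Then $f(x,z)-u\in-\operatorname{int}K\subseteq-K_0$, against the minimality of $u$.

(ii) The convex set $c(D)+K$ does not meet the open convex cone $-\operatorname{int}K$. Hence some nonzero $\xi\in Y^*$ is nonnegative on both $c(D)+K$ and $K$. Since $e$ is interior, $\xi(e)>0$, and we normalize. □

Let us call $\{x_n\}\subset D$ *approximating* if there are numbers $\varepsilon_n\ge0$, $\varepsilon_n\to0$, such that for large $n$

$$\sigma(f(x_n,z))\ge-\varepsilon_n(1+\|z-x_n\|),\qquad\forall z\in D. \tag{2.1}$$

By Proposition 1(i), B-maximizing sequences are approximating. We shall use two closedness conditions:

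- $(C_M)$ the limit of every convergent M-maximizing sequence lies in $\operatorname{cl}S$;
- $(C_B)$ the limit of every convergent B-maximizing sequence lies in $\operatorname{cl}S$.

**Proposition 2** *Suppose that $f$ satisfies $(S)_+$ and that each $f(\cdot,z)$ is $K$-upper continuous.*

- (i) *Every bounded approximating sequence has a subsequence converging to a point of $S_w$.*
- (ii) *If $S$ is bounded, (VEP) is M-well-posed if and only if $(C_M)$ holds and all M-maximizing sequences are bounded. The same is true with B in place of M.*

*Proof* (i) Pass to a subsequence with $x_n\rightharpoonup x\in D$. Taking $z=x$ in (2.1) and using $(S)_+$, we get $x_n\to x$. Upper semicontinuity and (2.1) then give $\sigma(f(x,z))\ge0$ for all $z$, that is, $x\in S_w$.

(ii) Necessity is clear. For sufficiency, (i) and the closedness condition show that each subsequence of a maximizing sequence has a further subsequence converging to a point of $\operatorname{cl}S$. Hence $\operatorname{dist}(x_n,S)\to0$. □

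**Proposition 3**

- (i) *(H2) implies $(C_M)$.*
- (ii) *If $\phi$ is upper Hausdorff continuous with compact values, then $(C_B)$ holds.*

*Proof* Let $x_n\to x$ and $u_n\in\phi(x_n)$.

(i) Suppose that $u_n\to0$. For each balanced neighborhood $V$ of $0$ we eventually have $u_n\in V\cap(\phi(x)+V)$, so $\phi(x)$ meets $V+V$. Thus $0\in\operatorname{cl}\phi(x)=\phi(x)$, and $x\in S$.

(ii) Suppose that $\tau(u_n)\to0$, and let $\eta>0$. For large $n$ there is $v_n\in\phi(x)$ with $v_n\ge u_n-\eta e$, whence $\tau(v_n)\le\tau(u_n)+\eta$. So the infimum of $\tau$ over the compact set $\phi(x)$ is $0$, and it is attained at some $v\in K$. Since $v$ is minimal and $0\in f(x,D)$, we have $v=0$. Hence $x\in S$. □

## 3 Well-posedness under concavity

Like Miglierina and Molho (2003) and Bianchi et al. (2009), we join a distant point to a solution by a segment. The additional observation is that a point which is at least as good as a solution against every $z$ is itself a solution. This leads to a coercivity estimate valid on all of $D$.

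**Theorem 1** *Suppose that*

- (i) *$S$ is nonempty and bounded;*
- (ii) *each $f(\cdot,z)$ is $K$-concave and $K$-upper continuous;*
- (iii) *$f$ satisfies $(S)_+$;*
- (iv) *either $K$ is pointed or (H3) holds.*

*Then there are $z_1,\dots,z_k\in D$ and $\alpha,\beta>0$ such that*

$$\|x\|\le\alpha+\beta\,p(x)\quad\forall x\in D,\qquad\text{where } p(x)=\max_{1\le j\le k}\tau(f(x,z_j)). \tag{3.1}$$

*If $X=\mathbb R^d$, one can take $k\le2d$. For any such points, (VEP) is M-well-posed if and only if $(C_M)$ holds together with*

- $(G_M)$ *$\liminf_n p(x_n)/\|x_n\|=0$ for every M-maximizing sequence with $\|x_n\|\to\infty$.*

*The same equivalence holds with B in place of M.*

*Proof* Fix $\bar x\in S$. The sets

$$C_z=\{y\in D: f(y,z)\ge f(\bar x,z)\},\qquad z\in D,$$

are closed and convex, and they contain $\bar x$.

1\. We show that $U=\bigcap_{z\in D}C_z$ is contained in $S$. Let $y\in U$.

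Suppose first that $K$ is pointed. If $f(y,z)\le0$ for some $z$, then $f(\bar x,z)\le f(y,z)\le0$. Since $\bar x\in S$, this forces $f(\bar x,z)=0$, and pointedness gives $f(y,z)=0$. So $y\in S$.

Suppose instead that (H3) holds. From $y\in C_y$ we get $f(\bar x,y)\le0$. Therefore $f(\bar x,y)=0$, and again $y\in S$.

2\. We claim that there are $R,\delta>0$ and a nonempty finite set $Z\subseteq D$ for which no $y\in D$ satisfies

$$\|y-\bar x\|=R,\qquad f(y,z)\ge f(\bar x,z)-\delta e\quad\forall z\in Z. \tag{3.2}$$

Choose $R$ with $\|s-\bar x\|<R$ for all $s\in S$. Suppose that (3.2) has a solution $y_i$ for every pair $i=(Z,\delta)$. Direct these pairs by increasing $Z$ and decreasing $\delta$, and pass to a subnet with $y_i\rightharpoonup y\in D$. For each $z\in D$ and $\eta>0$ we eventually have

$$f(y_i,z)\ge f(\bar x,z)-\eta e. \tag{3.3}$$

With $z=y$ this gives $\liminf_i\sigma(f(y_i,y))\ge\sigma(f(\bar x,y))\ge0$. By $(S)_+$, $y_i\to y$ in norm, so $\|y-\bar x\|=R$. By upper continuity, (3.3) holds with $y$ in place of $y_i$. Letting $\eta\to0$ we obtain $y\in U\subseteq S$, contrary to the choice of $R$.

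3\. If $X=\mathbb R^d$, the claim holds with a set $Z$ of at most $2d$ points. Indeed, let $P_z$ be the recession cone of $C_z$. Since $U$ is bounded, $\bigcap_zP_z=\{0\}$. The convex cone generated by the union of the polar cones $P_z^\circ$ is therefore dense in $\mathbb R^d$, hence equal to $\mathbb R^d$.

By Steinitz's theorem, a set that positively spans $\mathbb R^d$ has a subset of at most $2d$ elements that does so too (see Davis 1954). Thus $\bigcap_{z\in Z}P_z=\{0\}$ for some $Z$ with at most $2d$ elements. The closed convex set $C=\bigcap_{z\in Z}C_z$ has trivial recession cone, so it is bounded (Rockafellar 1970, Theorem 8.4).

Now choose $R$ with $\|y-\bar x\|<R$ on $C$. If (3.2) were solvable for every $\delta>0$, compactness of the sphere and upper continuity would give $y\in C$ with $\|y-\bar x\|=R$, which is impossible.

4\. Let $R$, $\delta$ and $Z=\{z_1,\dots,z_k\}$ be as in the claim, and put $m=\max_j\sigma(f(\bar x,z_j))\ge0$. Take $x\in D$ with $\|x-\bar x\|>R$, and set

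$$\lambda=R/\|x-\bar x\|,\qquad y=\bar x+\lambda(x-\bar x).$$

For every $j$, concavity gives

$$f(y,z_j)\ge(1-\lambda)f(\bar x,z_j)+\lambda f(x,z_j)\ge f(\bar x,z_j)-\lambda(m+p(x))e.$$

Since $y$ does not satisfy (3.2), we must have $\lambda(m+p(x))>\delta$. In other words, $\|x-\bar x\|<R(m+p(x))/\delta$. This proves (3.1) with

$$\alpha=\|\bar x\|+R+Rm/\delta,\qquad\beta=R/\delta.$$

5\. By (3.1), every sequence in $D$ with $\|x_n\|\to\infty$ satisfies $\liminf_n p(x_n)/\|x_n\|\ge1/\beta$. Hence $(G_M)$ implies that all M-maximizing sequences are bounded. Conversely, if they are all bounded, $(G_M)$ holds vacuously. Proposition 2(ii) gives the asserted equivalence, and the argument for B is identical. □

Let us compare this with Theorem 1 of Bianchi et al. (2009). In their setting (iii) is automatic, (H3) gives (iv), and (H2) gives $(C_M)$ by Proposition 3. Since $[-e,e]$ absorbs bounded sets, (H5) makes $p$ bounded along M-maximizing sequences, which gives $(G_M)$. Their theorem is thus a special case, and we also have the following.

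**Corollary 1** *Let $K$ be pointed and let $f$ satisfy $(S)_+$. Then (H1), (H2), (H4) and (H5) imply that (VEP) is M-well-posed.*

Theorem 2 of Bianchi et al. (2009) is a pseudomonotone variant of their main result, and it also assumes (H5). There (H5) can be removed, concavity can be weakened to quasiconcavity, and the conclusion can be strengthened from M- to B-well-posedness. For quasiconvex vector optimization, compare Miglierina et al. (2005).

**Theorem 2** *Let $X=\mathbb R^d$, and suppose that*

- (i) *$S$ is nonempty and compact;*
- (ii) *if $x\in D$, $z\in S$ and $f(x,z)\in K$, then $x\in S$;*
- (iii) *$\phi(x)\subseteq f(x,S)$ for all $x\in D\setminus S$;*
- (iv) *$f$ is $K$-upper continuous on $D\times D$, and $f(\cdot,z)$ is $K$-quasiconcave for each $z\in S$.*

*Then (VEP) is B-well-posed.*

*Proof* If not, there are $r>0$, points $x_n\in D$ with $\operatorname{dist}(x_n,S)\ge r$, and $u_n\in\phi(x_n)$ with $\tau(u_n)\to0$. By (iii), $u_n=f(x_n,z_n)$ for some $z_n\in S$. Choose $y_n\in[z_n,x_n]$ with $\operatorname{dist}(y_n,S)=r$.

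Both $f(x_n,z_n)$ and $f(z_n,z_n)=0$ are $\ge-\tau(u_n)e$. By quasiconcavity,

$$f(y_n,z_n)\ge-\tau(u_n)e.$$

Along a subsequence, $z_n\to z\in S$ and $y_n\to y\in D$ with $\operatorname{dist}(y,S)=r$. Upper continuity gives $f(y,z)\in K$. By (ii), $y\in S$, a contradiction. □

The hypotheses of their Theorem 2 do imply (ii). Indeed, their pseudomonotonicity turns $f(x,z)\in K$ into $f(z,x)\in-K$. For $z\in S$ this means $f(z,x)=0$, and (H3) gives $x\in S$.

## 4 Convexity in the second variable and well-posedness

We now show that the growth condition disappears when $f(x,\cdot)$ is convex and the weak solutions form a bounded set. In this section we assume:

- (A) each $f(x,\cdot)$ is $K$-convex, each $f(\cdot,z)$ is $K$-upper continuous, and $f$ satisfies $(S)_+$.

We also assume one of the following:

- (a) $\xi\circ f(\cdot,z)$ is quasiconcave for all $\xi\in\Xi$ and $z\in D$;
- (b) $f(x,z)+f(z,x)\le0$ for all $x,z\in D$, and each $-f(x,\cdot)$ is $K$-upper continuous.

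Condition (a) is weaker than $K$-concavity in the first variable. Condition (b) covers monotone vector variational inequalities, whose bifunctions need not be concave in that variable.

Put $h=f$ in case (a), and $h(x,z)=-f(z,x)$ in case (b). In both cases $f\le h$, each $h(\cdot,z)$ is $K$-upper continuous, and each $\xi\circ h(\cdot,z)$ is quasiconcave. We write

$$D_r=\{x\in D:\|x\|\le r\},\qquad S_\xi=\{x\in D:\xi(f(x,z))\ge0\ \ \forall z\in D\}.$$

By Proposition 1(ii), $S_w=\bigcup_{\xi\in\Xi}S_\xi$.

For continuous monotone vector variational inequalities in finite dimension, part (i) below is Theorem 4.2(b) of Hieu (2018); see also Yen and Yao (2011) and Fan et al. (2015). We follow their open-and-closed argument. The uniform estimate (ii) provides the link with well-posedness.

**Proposition 4** *Assume (A) and either (a) or (b). Suppose that $\|x\|<R$ for all $x\in S_w$. Then:*

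- (i) *$S_\xi\ne\emptyset$ for every $\xi\in\Xi$;*
- (ii) *there is $\delta>0$ such that, for every $\xi\in\Xi$ and every $y\in D$ with $\|y\|=R$, some $z\in D_{2R}$ satisfies $\xi(h(y,z))\le-\delta$.*

*Proof* Put

$$T_\xi=\{x\in D_{2R}:\xi(h(x,z))\ge0\ \ \forall z\in D_{2R}\}.$$

This set is convex and contains $S_\xi$.

1\. *If $x\in T_\xi$ and $\|x\|<2R$, then $x\in S_\xi$.*

Given $z\in D$, the point $z_t=x+t(z-x)$ lies in $D_{2R}$ for small $t>0$. In case (a),

$$0\le\xi(f(x,z_t))\le t\,\xi(f(x,z)).$$

In case (b) we use Minty's argument. We have $\xi(f(z_t,x))\le0$ and

$$0=\xi(f(z_t,z_t))\le(1-t)\xi(f(z_t,x))+t\,\xi(f(z_t,z)).$$

Thus $\xi(f(z_t,z))\ge0$, and letting $t\to0$ gives $\xi(f(x,z))\ge0$.

2\. *Each $T_\xi$ is nonempty.*

The sets $G(z)=\{x\in D_{2R}:\xi(h(x,z))\ge0\}$, $z\in D_{2R}$, are bounded, closed and convex, hence weakly compact. For a convex combination $x=\sum_j\lambda_jz_j$ of points of $D_{2R}$,

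$$0=\xi(f(x,x))\le\sum_j\lambda_j\xi(f(x,z_j))\le\sum_j\lambda_j\xi(h(x,z_j)),$$

so $x\in G(z_j)$ for some $j$. By the lemma of Fan (1961), compact sets $G(z)$ in a Hausdorff topological vector space have a common point if $\operatorname{conv}\{z_1,\dots,z_k\}\subseteq\bigcup_jG(z_j)$ for all finite families. We apply it in the weak topology.

3\. *Let $\xi_n\in\Xi$, $y_n\in D_{2R}$ and $\varepsilon_n\to0$ satisfy $\xi_n(h(y_n,z))\ge-\varepsilon_n$ for all $z\in D_{2R}$. Then a subsequence of $\{y_n\}$ converges in norm to some $y$. Moreover, $y\in T_\xi$ for every weak$^*$ cluster point $\xi$ of the corresponding subsequence of $\{\xi_n\}$.*

We may assume that $y_n\rightharpoonup y\in D_{2R}$. In case (a), $\sigma(f(y_n,y))\ge-\varepsilon_n$, and $(S)_+$ gives $y_n\to y$.

In case (b), let $c_n=(y_n+y)/2\in D_{2R}$. Convexity gives $0\le f(c_n,y_n)+f(c_n,y)$, that is, $f(c_n,y)\ge h(y_n,c_n)$. Hence $\sigma(f(c_n,y))\ge-\varepsilon_n$. Since $c_n\rightharpoonup y$, condition $(S)_+$ gives $c_n\to y$, and so $y_n\to y$.

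Now fix $z\in D_{2R}$ and $\eta>0$. For large $n$ we have $h(y_n,z)\le h(y,z)+\eta e$, whence $\xi_n(h(y,z))\ge-\varepsilon_n-\eta$. It follows that $\xi(h(y,z))\ge-\eta$. As $\eta$ and $z$ are arbitrary, $y\in T_\xi$.

4\. *Proof of (i).* Since $S_w\ne\emptyset$, there is $\xi^0\in\Xi$ with $S_{\xi^0}\ne\emptyset$. Given $\xi^1\in\Xi$, put

$$\xi^t=(1-t)\xi^0+t\xi^1,\qquad I=\{t\in[0,1]:S_{\xi^t}\ne\emptyset\}.$$

The set $I$ is closed. Indeed, let $t_n\in I$, $t_n\to t$, and pick $y_n\in S_{\xi^{t_n}}$. Step 3 gives $y\in T_{\xi^t}$ with $\|y\|\le R$, and Step 1 gives $t\in I$.

The set $I$ is also open in $[0,1]$. If not, there are $t\in I$ and $t_n\in[0,1]\setminus I$ with $t_n\to t$. By Step 2 we can pick $y_n\in T_{\xi^{t_n}}$, and Step 1 forces $\|y_n\|=2R$. By Step 3, $T_{\xi^t}$ contains a point of norm $2R$. It also contains a point of $S_{\xi^t}$, whose norm is less than $R$. Being convex, it contains a point of norm $R$. That point lies in $S_w$ by Step 1, a contradiction.

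Therefore $I=[0,1]$, and $S_{\xi^1}\ne\emptyset$.

5\. *Proof of (ii).* If (ii) fails, there are $\xi_n\in\Xi$ and $y_n\in D$ with $\|y_n\|=R$ and $\xi_n(h(y_n,\cdot))\ge-1/n$ on $D_{2R}$. Since $\Xi$ is weak$^*$ compact, Steps 3 and 1 produce a point of $S_w$ of norm $R$, again a contradiction. □

**Theorem 3** *Assume (A) and either (a) or (b). Suppose that $S$ is nonempty and $S_w$ is bounded. Then every B-maximizing sequence is bounded. Consequently, (VEP) is M-well-posed if and only if $(C_M)$ holds, and B-well-posed if and only if $(C_B)$ holds.*

*Proof* Take $R$ and $\delta$ as in Proposition 4. We show that $\|x\|<R$ whenever some $u\in\phi(x)$ has $\tau(u)<\delta$.

By Proposition 1(i), we may apply Proposition 1(ii) to $f(x,\cdot)+\tau(u)e$. This gives $\xi\in\Xi$ with

$$\xi(h(x,z))\ge\xi(f(x,z))\ge-\tau(u),\qquad\forall z\in D.$$

By Proposition 4(i) there is $\bar x\in S_\xi$. If $\|x\|\ge R$, the segment $[\bar x,x]$ contains a point $y$ of norm $R$. Quasiconcavity gives $\xi(h(y,z))\ge-\tau(u)>-\delta$ for all $z\in D$, which contradicts Proposition 4(ii).

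So B-maximizing sequences are bounded, and Proposition 2(ii) completes the proof. □

In particular, by Proposition 3, both (H3) and (H5) can be removed from the theorem of Bianchi et al. (2009) when each $f(x,\cdot)$ is $K$-convex and $S_w$ is bounded. If the values of $\phi$ are also compact, the problem is even B-well-posed.

The closedness conditions still refer to $\phi$. They can be replaced by a condition on the solution sets alone if we allow perturbations of the data, in the spirit of Zolezzi (1996) and Crespi et al. (2009).

**Definition 4** A sequence of bifunctions $f_n:D\times D\to Y$ vanishing on the diagonal is a *perturbation* of $f$ if there are numbers $\eta_n\ge0$, $\eta_n\to0$, such that

$$-\eta_n(1+\|z-x\|)e\le f_n(x,z)-f(x,z)\le\eta_n(1+\|z-x\|)e,\qquad\forall x,z\in D.$$

(VEP) is *stably M-well-posed* if, for every perturbation, $\operatorname{dist}(x_n,S)\to0$ whenever there are $u_n\in\min_Kf_n(x_n,D)$ with $u_n\to0$. It is *stably B-well-posed* if the same holds with $\tau(u_n)\to0$ in place of $u_n\to0$.

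No convexity or continuity is required of the $f_n$. Taking $f_n=f$ shows that each stable notion implies the corresponding notion of Definition 2.

**Theorem 4** *Assume (A), and let $S$ be nonempty and bounded. Suppose that each $f(\cdot,z)$ is $K$-concave, or that (b) holds. Then the following are equivalent:*

- (i) *(VEP) is stably B-well-posed;*
- (ii) *(VEP) is stably M-well-posed;*
- (iii) *$S_w=\operatorname{cl}S$.*

*Proof* (i)$\Rightarrow$(ii) is clear.

(ii)$\Rightarrow$(iii). The set $S_w$ is closed by upper continuity, so it contains $\operatorname{cl}S$. Given $x^*\in S_w$, consider the perturbation

$$f_n(x,z)=f(x,z)+\tfrac1n\big(\|z-x^*\|-\|x-x^*\|\big)e.$$

For $z\ne x^*$ we have $\sigma(f_n(x^*,z))>0$, so $f_n(x^*,z)\notin-K$. Thus $0\in\min_Kf_n(x^*,D)$. Applying (ii) to the constant sequence $x_n=x^*$ gives $x^*\in\operatorname{cl}S$.

(iii)$\Rightarrow$(i). Now $S_w$ is bounded, so we can take $R$ and $\delta$ as in Proposition 4. Under either hypothesis, each $h(\cdot,z)$ is $K$-concave.

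Let $\{f_n\}$ be a perturbation, and let $u_n\in\min_Kf_n(x_n,D)$ with $\tau(u_n)\to0$. Proposition 1(i), applied to $f_n$, shows that (2.1) holds with $\varepsilon_n=\tau(u_n)+\eta_n$. The map

$$z\mapsto f(x_n,z)+\varepsilon_n(1+\|z-x_n\|)e$$

is $K$-convex. By Proposition 1(ii) and $f\le h$, there is $\xi_n\in\Xi$ with

$$\xi_n(h(x_n,z))\ge-\varepsilon_n(1+\|z-x_n\|),\qquad\forall z\in D. \tag{4.1}$$

Consider an index $n$ with $\|x_n\|\ge2R$. Pick $\bar x_n\in S_{\xi_n}$, and choose $\lambda_n\in(0,1)$ so that $y_n=\bar x_n+\lambda_n(x_n-\bar x_n)$ has norm $R$. Since $\|y_n-\bar x_n\|\le2R$ and $\|x_n-\bar x_n\|\ge\|x_n\|/2$, we have $\lambda_n\|x_n\|\le4R$.

For $z\in D_{2R}$ we have $\|z-x_n\|\le2\|x_n\|$. Concavity, (4.1) and $\xi_n(h(\bar x_n,z))\ge0$ therefore give

$$\xi_n(h(y_n,z))\ge-\lambda_n\varepsilon_n(1+2\|x_n\|)\ge-\varepsilon_n(1+8R).$$

By Proposition 4(ii), $\varepsilon_n\ge\delta/(1+8R)$. This is possible for only finitely many $n$, so $\{x_n\}$ is bounded.

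By Proposition 2(i), each subsequence has a further subsequence converging to a point of $S_w=\operatorname{cl}S$. Hence $\operatorname{dist}(x_n,S)\to0$. □

Condition (iii) is automatic under strict convexity. Call a $K$-convex map $c$ *strictly $K$-convex* if $\frac12c(z)+\frac12c(z')-c(\frac{z+z'}2)\in\operatorname{int}K$ whenever $z\ne z'$.

**Corollary 2** *Let $X=\mathbb R^d$, and let each $f(x,\cdot)$ be strictly $K$-convex. Then (H1) and (H4) imply that (VEP) is stably B-well-posed.*

*Proof* If $f(x,z)\in-K_0$, then $z\ne x$ and $f(x,\frac{x+z}2)\in-\operatorname{int}K$. Thus $S_w=S$. This set is closed, and Theorem 4 applies. □

## 5 Role of the assumptions

In the first three examples $X=Y=\mathbb R^2$, $K=\mathbb R^2_+$ and $e=(1,1)$.

The first example shows that $(G_M)$ cannot be omitted from Theorem 1. It also shows that convexity in the second variable cannot be omitted from Theorems 3 and 4.

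**Example 1** Let $D=[0,\infty)\times[-1,1]$, $w(s)=s/(4(1+s^2))$ and

$$f(x,z)=(z_1-x_1)(1,-1)+w(z_1)\,z_2(x_2-z_2)\,e.$$

This bifunction is smooth, and affine in $x$. The minimum of $z_2(x_2-z_2)$ over $z_2\in[-1,1]$ is $-1-|x_2|$. Hence the curve

$$\gamma_x(s)=(s-x_1)(1,-1)-(1+|x_2|)w(s)e,\qquad s\ge0,$$

lies in $f(x,D)$, and $f(x,z)\ge\gamma_x(z_1)$ for all $z$. Since $|w'|\le1/4$, the first component of $\gamma_x$ is strictly increasing and the second is strictly decreasing. Therefore

$$\phi(x)=\gamma_x([0,\infty)).$$

This set is closed, and $\gamma_x(s)$ is Lipschitz in $x$ uniformly in $s$. So (H2) holds.

If $x_1>0$, then $\gamma_x(x_1)\in-\operatorname{int}K$. If $x_1=0$, then $0=\gamma_x(0)\in\phi(x)$. Thus $S=S_w=\{0\}\times[-1,1]$. The two components of $f(x,z)$ differ by $2(z_1-x_1)$, which gives (H3).

So (H1)–(H4) hold and $S_w=S$. However, $-w(n)e\in\phi((n,0))$ tends to $0$, and (VEP) is not M-well-posed.

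The next example shows that boundedness of $S_w$ in Theorem 3 cannot be replaced by boundedness of $S$, even when (H1)–(H4) hold.

**Example 2** Let $D=[0,\infty)\times[0,1]$. Writing $t=1+x_1$, put

$$F(x)=x_2^2\,t^{-1/2},\qquad G(x,s)=x_2^2\,t^{-4}(x_1x_2-s)_+^3\quad(s\ge0).$$

For a constant $c>0$ to be chosen, let

$$f(x,z)=\big(z_1-x_1,\ F(z)-F(x)+c\,G(x,z_1)\big).$$

Since $G(x,x_1)=0$, this continuous bifunction vanishes on the diagonal.

We first check concavity and convexity. For $x_2>0$ let $\Lambda=\operatorname{diag}(t,x_2)$. Then

$$\Lambda\,\nabla^2F(x)\,\Lambda=F(x)\begin{pmatrix}3/4&-1\\-1&2\end{pmatrix},$$

and the last matrix is positive definite. So $F$ is convex on $D$. As $G(x,\cdot)$ is convex, $f(x,\cdot)$ is $K$-convex.

Next, $G(\cdot,s)$ is of class $C^2$ and equals $x_2^2t^{-1}v_+^3$, where $v=x_2-(x_2+s)/t$. Where $v>0$ we have $0\le(x_2+s)/t\le1$. On that set,

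$$|t^ix_2^j\,\partial_1^i\partial_2^jv|\le2\qquad\text{for }i+j\le2.$$

By the product rule there is a constant $C$, independent of $x$ and $s$, with

$$\|\Lambda\,\nabla_x^2G(x,s)\,\Lambda\|\le Cx_2^2t^{-1}\le CF(x).$$

We can therefore fix $c>0$ so small that $F-cG(\cdot,s)$ is convex on $D$ for every $s\ge0$. Then (H4) holds.

To compute $\phi$, put

$$\gamma_x(s)=f(x,(s,0))=(s-x_1,\,-F(x)+cG(x,s)).$$

We have $f(x,z)\ge\gamma_x(z_1)$. The second component of $\gamma_x$ is strictly decreasing on $[0,x_1x_2]$ and constant afterwards. Hence

$$\phi(x)=\{\gamma_x(\theta x_1x_2):0\le\theta\le1\}.$$

This map is compact-valued and Hausdorff continuous, so (H2) holds.

The inclusion $0\in\phi(x)$ holds exactly when $x_1\le x_1x_2$ and $F(x)=0$. Thus $S=\{0\}$. Since $f(0,z)=(z_1,F(z))\ne0$ for $z\ne0$, (H3) holds as well.

Nevertheless, $(0,-(1+n)^{-1/2})\in\phi((n,1))$, so (VEP) is not M-well-posed. In agreement with Theorem 3, $S_w$ contains the half-line $[0,\infty)\times\{0\}$.

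Condition $(C_M)$ does not follow from the other assumptions of Theorems 1 and 3, even for an affine monotone variational inequality on a triangle.

**Example 3** Let $D=\{x:|x_2|\le x_1\le1\}$ and

$$f(x,z)=(z_1-x_1,\ x_2(z_2-x_2)).$$

If $x_2\ne0$, the point $z=(x_1,-x_2)$ gives $f(x,z)\in-K_0$. If $x_2=0<x_1$, so does $z=0$. Since $f(0,z)=(z_1,0)\in K$, we get $S=\{0\}$.

For $x^n=(1,1/n)$, the second component of $f(x^n,\cdot)$ has the unique minimizer $(1,-1)$. Hence $(0,-(n+1)/n^2)\in\phi(x^n)$. The sequence $\{x^n\}$ is thus M-maximizing, but it converges to $(1,0)\notin\operatorname{cl}S$.

Finally, a classical example shows that $(S)_+$ cannot be omitted from Theorems 1, 3 and 4.

**Example 4** Let $D=X=\ell^2$, $Y=\mathbb R$, $K=[0,\infty)$, and $f(x,z)=F(z)-F(x)$ with $F(x)=\sum_kx_k^2/k^2$. Then $S=S_w=\{0\}$ and $\phi(x)=\{-F(x)\}$. Conditions (H1)–(H5) hold, and $f(x,\cdot)$ is convex. Yet the unit vectors form an M-maximizing sequence at distance $1$ from $S$.

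## References

Anh LQ, Khanh PQ, Van DTM, Yao JC (2009) Well-posedness for vector quasiequilibria. Taiwanese J Math 13:713–737

Ansari QH, Konnov IV, Yao JC (2002) Characterizations of solutions for vector equilibrium problems. J Optim Theory Appl 113:435–447

Bednarczuk E (1994) An approach to well-posedness in vector optimization: consequences to stability. Control Cybern 23:107–122

Bianchi M, Kassay G, Pini R (2009) Well-posedness for vector equilibrium problems. Math Meth Oper Res 70:171–182

Chadli O, Wong NC, Yao JC (2003) Equilibrium problems with applications to eigenvalue problems. J Optim Theory Appl 117:245–266

Chiang Y, Yao JC (2004) Vector variational inequalities and the $(S)_+$ condition. J Optim Theory Appl 123:271–290

Crespi GP, Papalia M, Rocca M (2009) Extended well-posedness of quasiconvex vector optimization problems. J Optim Theory Appl 141:285–297

Davis C (1954) Theory of positive linear dependence. Amer J Math 76:733–746

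Deng S (2003) Coercivity properties and well-posedness in vector optimization. RAIRO Oper Res 37:195–208

Fan JH, Jing Y, Zhong RY (2015) Nonemptiness and boundedness of solution sets for vector variational inequalities via topological method. J Glob Optim 63:181–193

Fan K (1961) A generalization of Tychonoff's fixed point theorem. Math Ann 142:305–310

Gerth C, Weidner P (1990) Nonconvex separation theorems and some applications in vector optimization. J Optim Theory Appl 67:297–320

Hieu VT (2018) Disconnectedness and unboundedness of the solution sets of monotone vector variational inequalities. arXiv:1804.01078

Miglierina E, Molho E (2003) Well-posedness and convexity in vector optimization. Math Meth Oper Res 58:375–385

Miglierina E, Molho E, Rocca M (2005) Well-posedness and scalarization in vector optimization. J Optim Theory Appl 126:391–409

Rockafellar RT (1970) Convex analysis. Princeton University Press, Princeton

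Yen ND, Yao JC (2011) Monotone affine vector variational inequalities. Optimization 60:53–68

Zhang WB, Huang NJ, O'Regan D (2015) Generalized well-posedness for symmetric vector quasi-equilibrium problems. J Appl Math 2015, Article ID 108357

Zolezzi T (1996) Extended well-posedness of optimization problems. J Optim Theory Appl 91:257–266
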